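# Conjugate gradient directions accelerate the Mann iteration for nonspreading mappings by at most a polylogarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accelerated Mann algorithm replaces the residual by a conjugate gradient direction. We determine its worst-case rate for nonspreading mappings in Hilbert spaces, up to a power of the logarithm. We construct one nonspreading mapping on $\ell^2$ and one starting point such that, for every choice of real stepsizes and memory parameters, the smallest residual among the first $n$ iterates is at least $c\,n^{-1/2}(\log n)^{-141}$. The parameters may be negative, unbounded, and chosen with full knowledge of the mapping. The ordinary Mann iteration already attains $O(n^{-1/2})$, and an anchored iteration attains $O(n^{-1}\log n)$. Our mapping is discontinuous, but it is an arbitrarily small relative perturbation of a linear firmly nonexpansive mapping. For unperturbed affine nonexpansive mappings, suitable parameters give $O(1/n)$.

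**Keywords:** nonspreading mapping, accelerated Mann algorithm, conjugate gradient direction, heavy ball method, lower complexity bound, split equilibrium problem

**MSC:** 47J25, 47H09, 65J15, 90C60

## 1 Introduction

Let $H$ be a real Hilbert space and let $F(S)$ denote the fixed point set of $S:H\to H$. Kohsaka and Takahashi [1] call $S$ *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2,\qquad\forall x,y\in H.$$
With $g=I-S$, expanding the squares gives the equivalent condition (compare [2])
$$2\langle x-y,\,gx-gy\rangle\ge\|gx\|^2+\|gy\|^2-4\langle gx,gy\rangle. \tag{1}$$
This class contains the firmly nonexpansive mappings, and hence the resolvents of monotone equilibrium problems. Its members need not be continuous.

If $x^\dagger\in F(S)$, then $S$ is quasi-nonexpansive. The Mann iteration [3] $x_{t+1}=\frac12(x_t+Sx_t)$ therefore decreases $\|x_t-x^\dagger\|^2$ by at least $\frac14\|x_t-Sx_t\|^2$ in each step, and
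$$\min_{t<n}\|x_t-Sx_t\|\le\frac{2\|x_0-x^\dagger\|}{\sqrt n}. \tag{2}$$

To obtain faster methods, Sakurai and Iiduka [4] brought conjugate gradient directions into fixed point algorithms. Dong and Yuan [5] then proposed the *accelerated Mann algorithm*, which after rescaling reads
$$d_t=Sx_t-x_t+\beta_td_{t-1},\qquad x_{t+1}=x_t+\gamma_td_t. \tag{3}$$
Iiduka [6] studied versions with line search and nonlinear conjugate gradient formulas for $\beta_t$.

In 2018, Jolaoso, Oyewole, Okeke and Mewomo [7] used this direction, a self-adaptive stepsize and a viscosity term to solve a split generalized mixed equilibrium problem jointly with a fixed point problem for a nonspreading mapping. Their theorem concerns convergence for summable $\beta_t$. The evidence for acceleration in [5, 7] is numerical. This leaves a basic question: can any choice of $\beta_t$ and $\gamma_t$ improve the exponent in (2)?

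We allow every choice. Call $(x_t)$ a *conjugate gradient trajectory* of $S$ if there are vectors $d_t$, with $d_{-1}=0$, such that
$$d_t\in\operatorname{span}\{d_{t-1},\,x_t-Sx_t\},\qquad x_{t+1}\in x_t+\mathbb R\,d_t. \tag{4}$$
This includes (3) with any formula for $\beta_t$, any line search and any restarts. It also includes Polyak's heavy ball method [8] with arbitrary real parameters.

For nonexpansive mappings, Halpern's anchored iteration [9] has residual $O(1/n)$ [10], and this order is optimal [11]. The earlier lower bounds closest to our question restrict the parameters or the rule that selects them.

- Golowich, Pattathil and Daskalakis [12] obtain the order $n^{-1/2}$ for time-independent methods on monotone problems.
- In smooth convex minimization, Nemirovsky and Yudin [13] treat particular conjugate gradient formulas.
- Goujaud, Taylor and Dieuleveut [14] treat the heavy ball method with constant parameters.
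- Ma and Zhang [15] treat predetermined nonnegative stepsizes with momenta in $[0,1)$.

Such restrictions matter, because long steps [16] and negative steps [17] can change the rate of a method. In fact, signed parameters give (3) the optimal order $1/n$ on all affine nonexpansive mappings (Example 4.2).

We prove that for nonspreading mappings the answer is nevertheless negative. There are a nonspreading mapping on $\ell^2$ and a starting point from which **every** trajectory (4) has residual at least $n^{-1/2}$, up to a power of $\log n$, throughout its first $n$ steps (Theorem 3.8). Thus (2) is essentially optimal among all methods (4). An anchor, by contrast, does improve the exponent on this class (Example 4.1).

The proof rests on the fact that the transfer matrix of (3) has a determinant that does not depend on the spectral parameter. We use this to show that small perturbations grow whenever the direction $d_t$ is remembered for long. Once the memory is short, a block of steps can make exceptional progress only by amplifying perturbations, and these cost more time than the block saves.

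Two ideas are borrowed. Shift operators are standard in lower bounds [11, 13], and the relative error model for momentum methods appears in [18]. Also, Lemma 3.5 is in the spirit of the avalanche principle of Goldstein and Schlag [19].

## 2 Preliminaries

Let $\mathcal H$ be the space of countable families $x=(x^\kappa)$ of power series in $\zeta$ with real coefficients, with the $\ell^2$ norm of all the coefficients. We call the indices $\kappa$ *channels*, and we write
$$z=1-\zeta .$$
A family is *constant* if none of its members depends on $\zeta$.

**Lemma 2.1.** *Let $0<\delta\le\frac14$. Let $f:\mathcal H\to\mathcal H$ be any mapping whose values are constant families and which satisfies $\|f(x)\|\le\delta\|zx\|$. Put*
$$G(x)=zx-f(x),\qquad S=I-\tfrac13G .$$
*Then $S$ is nonspreading, $F(S)=\{0\}$, and $\|x-Sx\|\ge\frac14\|zx\|$.*

*Proof.* The last two claims follow from $\|G(x)\|\ge\frac34\|zx\|$.

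Write $G=G(x)$, $G'=G(y)$, $u=f(x)-f(y)$ and $s=\|G\|^2+\|G'\|^2$. Since $\|f(x)\|\le\frac13\|G(x)\|$, we have $\|u\|^2\le\frac29s$. The vector $(x-y)-(G-G')$ is the orthogonal sum of $\zeta(x-y)$ and $u$. Hence
$$2\langle x-y,G-G'\rangle=\|G-G'\|^2-\|u\|^2 .$$
So (1) is equivalent to $2s-2\langle G,G'\rangle\ge3\|u\|^2$. This holds because its left side is at least $s$. $\square$

A trajectory is *proper* if it has the form
$$d_t=\beta_td_{t-1}-G(x_t),\qquad x_{t+1}=x_t+\gamma_td_t,\qquad\gamma_t\ne0,\quad\beta_0=0. \tag{5}$$

**Lemma 2.2.** *The point $x_t$ of any trajectory (4) is the endpoint of a proper trajectory that starts at $x_0$ and has at most $t$ steps.*

*Proof.* We show by induction that $x_t$ is such an endpoint $x'_k$, and that $d_{t-1}\in\operatorname{span}\{d'_{k-1},G(x'_k)\}$. Write $d_t=bd'_{k-1}-aG(x'_k)$ and $x_{t+1}=x_t+\gamma d_t$.

If $\gamma d_t=0$, keep the proper trajectory. Otherwise, if $a\neq0$, append the step with direction $d_t/a$. If $a=0$, add $\gamma b$ to the last stepsize, and delete that step if its stepsize becomes zero. In each case the inductive statement is preserved. $\square$

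For a polynomial $p$, put $\|p\|_\omega^2=\frac1{2\pi}\int_{-\omega}^{\omega}|p(e^{i\theta})|^2d\theta$. Thus $\|p\|_\pi=\|p\|$.

**Lemma 2.3.** *Let $p$ have degree less than $k$. Then*
$$\|p\|\le k\|zp\|,\qquad\max_{|\zeta|\le1}|p(\zeta)|\le\sqrt k\,\|p\|.$$
*Moreover, there is an absolute constant $c>0$ such that $\|zp\|_\omega\ge c\,k^{-3}\omega^{3/2}|p(1)|$ for $0<\omega\le1/k$.*

*Proof.* The coefficients of $p$ are partial sums of those of $zp$, so the first two bounds follow from the Cauchy–Schwarz inequality.

For the third, put $u=\tan(\theta/2)$ and $a=\tan(\omega/2)$. Then $q(u)=(1-iu)^kp(e^{i\theta})$ is a polynomial in $u$ of degree at most $k$, and $1\le|1-iu|^k\le2$ on $[-a,a]$. Markov's inequality [20] states that $\max|q'|\le k^2a^{-1}\max|q|$ on this interval. Hence $|q|\ge\frac12|p(1)|$ on a subinterval of length $a/(2k^2)$. Integrating $u^2|q|^2$ over that subinterval proves the claim. $\square$

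## 3 Main results

Fix $0<\delta\le\frac14$ and a horizon $n$ that is sufficiently large in terms of $\delta$. Put
$$c_0=\frac\delta{10},\qquad\eta=n^{-3},\qquad\Lambda=(\log n)^7,\qquad J=\lceil\sqrt n\,\Lambda^{15}\rceil,$$
$$L_0=\lceil12\log_2n\rceil,\qquad L=4L_0,\qquad D=\lceil C_1\log n\rceil,\qquad\nu=\lceil C_2\log^2n\rceil,$$
$$\Lambda_1=3L/\delta,\qquad\Lambda_2=4\nu\Lambda_1 .$$
The constants $C_1,C_2$ are chosen in Lemma 3.4, in terms of $\delta$ and a large absolute constant $A$. In an exponent of $n$, the letter $C$ denotes absolute constants that do not depend on $A$. We take $A$ so large that every error $n^{C-A}$ below is at most $n^{-10}$.

Along a proper trajectory, write $f_t=f(x_t)$, $G_t=zx_t-f_t$ and
$$e_t=\|zx_t\| .$$
We call $f_t$ the *forcing*. In each channel, the state $\xi_t=(x_t,d_{t-1})^{\mathsf T}$ obeys
$$\xi_{t+1}=M_t(\zeta)\xi_t+f_tb_t,\qquad M_t(\zeta)=\begin{pmatrix}1-\gamma_tz&\gamma_t\beta_t\\-z&\beta_t\end{pmatrix},\qquad b_t=\begin{pmatrix}\gamma_t\\1\end{pmatrix}. \tag{6}$$
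With $\iota=(1,0)^{\mathsf T}$, we have
$$\det M_t(\zeta)=\beta_t,\qquad M_t(\zeta)=M_t(0)+\zeta\,b_t\iota^{\mathsf T}. \tag{7}$$

Put $M_{s,t}=M_{t-1}\cdots M_s$ and $\rho_{t,r}(\zeta)=\iota^{\mathsf T}M_{r+1,t}(\zeta)b_r$. A channel that starts at zero has the *response* $x_t=\sum_{r<t}\rho_{t,r}f_r$. Every solution of (6) with $d_{-1}=0$ satisfies
$$x_t=x_0-\sum_{r<t}h_{t,r}G_r,\qquad h_{t,r}=\rho_{t,r}(1)=\sum_{s=r}^{t-1}\gamma_s\beta_{r+1}\cdots\beta_s. \tag{8}$$

We define the forcing at each time $t<n$ from the parameters used before time $t$. Lemma 3.2 shows that this defines a single mapping $f$.

**Construction 3.1.** There are five kinds of channels. A channel starts at zero and is unforced unless stated otherwise.

(a) The *signal* starts at $\sigma=J^{-1/2}(1+\zeta+\dots+\zeta^{J-1})$.

(b) For $1\le r\le n$, the $r$th *reserve* starts at $\eta$ and is forced by $\eta$ at all times $t<r$. Its state at $\zeta=0$ and time $r$ is therefore $\eta\iota$.

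(c) For $0\le r<n$, the $r$th pair of *markers* is forced at time $r$ by $c_0e_r(\cos\vartheta,\sin\vartheta)$. Here $\vartheta$ is the image of $(\gamma_s,\beta_s)_{s<r}$ under a fixed injection into $[0,\pi)$.

(d) *Stage channels.* For $t\ge1$, let
$$Q_t=\sum_\kappa\xi_t^\kappa(0)\,\xi_t^\kappa(0)^{\mathsf T},$$
where the sum runs over the markers, the stage channels and the reserves with $r\le t$.

The first *stage* starts at time $1$. If a stage starts at time $T$, write
$$M_{T,t}(\zeta)Q_T^{1/2}=\sum_{k\ge0}\zeta^kE_{t,k},\qquad F_t=E_{t,0}E_{t,0}^{\mathsf T}.$$
The next stage starts at the first time $T'>T$ at which $Q_{T'}\preceq(1+c_0^2)F_{T'}$ fails. For each $k\ge1$, a new pair of channels is forced at the times $T\le t<T'$ by the two entries of $c_03^k\iota^{\mathsf T}E_{t,k-1}$.

(e) *Test channels.* Let $T_0=0$, and let $T_j$ be the starting time of stage number $jD+1$, or $\infty$ if it is not reached. The interval $[T_j,T_{j+1})$ is the $j$th *window*. Put
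$$\varphi^i_t=\sum_{T_i\le r<t}\rho_{t,r}.$$
For $i<j\le i+L$ and $\alpha\in2^{\mathbb Z}$, a new group of channels is forced at the times $T_i\le t<T_j$ by the vector
$$\alpha\,(1,\ \varphi^i_t/\Lambda_2),$$
with one channel for each coefficient. This forcing is switched off permanently as soon as its norm would exceed $e_t/\Lambda_1$.

The starting point $x_0$ is given by (a) and (b), so $1\le\|x_0\|\le2$.

We record some immediate properties. The constant term of $zx_t$ is $x_t(0)$. This, together with the reserves and the markers, gives
$$\iota^{\mathsf T}Q_t\iota\le e_t^2,\qquad Q_{t+1}\succeq\eta^2\iota\iota^{\mathsf T}+c_0^2e_t^2\,b_tb_t^{\mathsf T}. \tag{9}$$

By (7), $E_{t+1,k}=M_t(0)E_{t,k}+b_t\iota^{\mathsf T}E_{t,k-1}$. So the states at $\zeta=0$ of the $k$th pair in (d) are the columns of $c_03^kE_{t,k}$. All channels contributing to $Q_T$ are unforced from time $T$ on. Consequently,
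$$F_t+c_0^2\sum_{k\ge1}9^kE_{t,k}E_{t,k}^{\mathsf T}\preceq Q_t\quad(T\le t\le T'),\qquad Q_t\preceq(1+c_0^2)F_t\quad(T\le t<T'). \tag{10}$$

**Lemma 3.2.** *For $t\le n$, $r<t$ and $|\zeta|\le1$,*
$$e_t\ge n^{-2},\qquad e_r|\rho_{t,r}(\zeta)|\le n^2e_t. \tag{11}$$
*There is a mapping $f$ as in Lemma 2.1 that produces the forcing of Construction 3.1 along every proper trajectory from $x_0$.*

*Proof.* All polynomials in $x_t$ have degree less than $2n$, and the signal has the value $\sqrt J$ at $\zeta=1$. Lemma 2.3 gives the first bound in (11). Applied to the $r$th markers, it gives the second.

We check that each of (b)–(e) has forcing of norm at most $\delta e_t/2$, so that $\|f_t\|\le\delta e_t$. This is clear for (b) and (c). For (d), inequalities (9) and (10) bound the squared norm by $18c_0^2e_t^2$. For (e), at most $L^2$ pairs $(i,j)$ are active, and the sum over $\alpha$ is geometric. The squared norm is therefore at most $\frac43L^2e_t^2/\Lambda_1^2$.

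It remains to show that $x_t$ determines $t$ and all earlier parameters. For $t\ge1$, the last nonzero pair of markers in $x_t$ has index $t-1$ and equals $c_0e_{t-1}\gamma_{t-1}(\cos\vartheta,\sin\vartheta)$. It determines $t$ and $\vartheta$, hence the parameters before time $t-1$, and then $\gamma_{t-1}$. If $t\ge2$, the value of the preceding pair at $\zeta=1$ determines $\gamma_{t-2}+\gamma_{t-1}\beta_{t-1}$, and hence $\beta_{t-1}$.

We may thus set $f(x_t)=f_t$ for all proper trajectories and all $t<n$, and $f=0$ elsewhere. $\square$

By (9) and (11), every $Q_t$ is positive definite.

**Lemma 3.3.** *Let $1\le s\le t\le n$.*

*(i) If $[s,t]$ contains $k$ whole stages, then*
$$|\beta_s\cdots\beta_{t-1}|\sqrt{\det Q_s}\le2(1+c_0^2)^{-k/2}\sqrt{\det Q_t}.$$

*(ii) There is a constant $K_\delta$ such that, if $[s,t]$ meets at most $k$ stages, then*
$$\|Q_t^{-1/2}M_{s,t}(\zeta)Q_s^{1/2}\|\le K_\delta^k\qquad(|\zeta|\le2).$$

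*Proof.* (i) Within a stage, $\det F_t=(\beta_T\cdots\beta_{t-1})^2\det Q_T$. We have $Q_{T'}\succeq F_{T'}$, while $Q_{T'}\preceq(1+c_0^2)F_{T'}$ fails. Hence $\det Q_{T'}\ge(1+c_0^2)\det F_{T'}$. Multiply these inequalities over the whole stages, and use (10) for the partial stages at the two ends.

(ii) For $T\le t<T'$, put $B_t(\zeta)=F_t^{-1/2}M_{T,t}(\zeta)Q_T^{1/2}$. By (10), its $k$th Taylor coefficient has norm at most $3^{-k}$. Thus $\|B_t(\zeta)\|\le3$ for $|\zeta|\le2$.

By (7), $|\det B_t(\zeta)|=1$. Since the matrix is $2\times2$, also $\|B_t(\zeta)^{-1}\|\le3$. If $T\le s\le t<T'$, the norm in (ii) is therefore at most $9\sqrt2$.

For any single step, including the last step of a stage, (10) gives $Q_{t+1}\succeq\frac12M_t(0)Q_tM_t(0)^{\mathsf T}$. By (7) and (9), the norm in (ii) for that step is at most $\sqrt2+2/c_0$. Multiplying the bounds proves (ii). $\square$

From now on we fix a proper trajectory and a time $N\le n$ with $e_N\le1$. Our aim is a lower bound for $e_N$. Put $\ell_r=h_{N,r}$. By (11),
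$$e_r|\ell_r|\le n^2. \tag{25}$$
For a solution of (6), define its *committed value* at time $s\le N$ by
$$y_s=x_0-\sum_{r<s}\ell_rG_r=x_s+V_sd_{s-1},\qquad V_s=\sum_{t=s}^{N-1}\gamma_t\beta_s\cdots\beta_t .$$
This is the value that $x_N$ would take if all $G_r$ with $r\ge s$ vanished.

The next lemma says that a response over a few windows is nearly a polynomial of low degree, and that the direction is forgotten after one window.

**Lemma 3.4.** *For suitable $C_1$ and $C_2$, the following hold.*

*(i) If $r<T_j$ and $T_{j+1}\le s\le N$, then $e_r|\ell_r-h_{s,r}|\le n^{-A}e_s$.*

*(ii) If $T_i\le r<t\le\min\{n,T_{i+L}\}$, then on $|\zeta|\le1$ the function $e_r\rho_{t,r}$ is within $n^{-A}e_t$ of a polynomial of degree less than $\nu$.*

*Proof.* (i) Let $\mu=(1,V_s)^{\mathsf T}$. The number $\mu^{\mathsf T}Q_s\mu$ is a sum of squares of committed values at $\zeta=0$. By (25), it is at most $n^C$. Hence
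$$V_s^2\det Q_s\le(\iota^{\mathsf T}Q_s\iota)(\mu^{\mathsf T}Q_s\mu)\le n^Ce_s^2 .$$
By (9), $\det Q_{r+1}\ge\eta^2c_0^2e_r^2$. Since $\ell_r-h_{s,r}=\beta_{r+1}\cdots\beta_{s-1}V_s$, Lemma 3.3(i) gives
$$e_r|\ell_r-h_{s,r}|\le n^C(1+c_0^2)^{-D/2}e_s .$$
Choose $C_1$ large.

(ii) By (9) and Lemma 3.3(ii), we have $e_r|\rho_{t,r}(\zeta)|\le c_0^{-1}K_\delta^{LD+2}e_t$ for $|\zeta|\le2$. By Cauchy's estimates, the Taylor tail from degree $\nu$ on is at most $2^{1-\nu}$ times this bound on the unit disc. Since $LD=O(\log^2n)$, a large $C_2$ suffices. $\square$

Let $\pi^j_t=1-z\varphi^j_t$. This is the unforced solution that has state $\iota$ at time $T_j$. Its committed value is
$$Y^j_t=1-z\sum_{T_j\le r<t}\ell_r\pi^j_r .$$
By (11), we have $|\pi^j_t|\le n^Ce_t$ on the unit disc.

**Lemma 3.5.** *Let $x_t$ be a scalar solution of (6) with $d_{-1}=0$ that is unforced from time $T_j$ on. Suppose that $|G_r|\le n^Ce_r$ on the unit disc for $r<T_j$. Put $\tau=T_{j+1}$. Then, for $\tau\le t\le N$ and $|\zeta|\le1$,*
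$$|Y^j_\tau x_t-y_\tau\pi^j_t|\le n^{C-A}e_t,\qquad|Y^j_\tau y_t-y_\tau Y^j_t|\le n^{C-A}.$$

*Proof.* The combination $\tilde x_t=Y^j_\tau x_t-y_\tau\pi^j_t$ is an unforced solution whose committed value at time $\tau$ is zero. Its direction $\tilde d_{\tau-1}$ is the determinant of the states of $\pi^j$ and $x$ at time $\tau$. By (7),
$$\tilde d_{\tau-1}=\beta_{T_j}\cdots\beta_{\tau-1}\,d_{T_j-1}=-\sum_{r<T_j}\beta_{r+1}\cdots\beta_{\tau-1}G_r .$$
It follows that, for $t\ge\tau$,
$$\tilde x_t=p_t-z\sum_{\tau\le r<t}h_{t,r}\tilde x_r,\qquad p_t=\sum_{r<T_j}(\ell_r-h_{t,r})G_r .$$
Lemma 3.4(i) gives $|p_t|\le n^{C-A}e_t$.

By (8), $\tilde x_t-p_t$ is the response to the forcing $-zp_r$, $r\ge\tau$. So (11) gives the first estimate. The committed value of $\tilde x$ at time $t$ is $-z\sum_{\tau\le r<t}\ell_r\tilde x_r$, so (25) gives the second. $\square$

For $i<j\le i+L$ with $T_j\le N$, define
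$$X=\sum_{T_i\le t<T_j}\ell_t,\qquad W=\sum_{T_i\le t<T_j}\ell_t\varphi^i_t,\qquad m(i,j)=|X|+\|W\| .$$
Then $Y^i_{T_j}=1-zX+z^2W$.

By (11), (25) and Lemma 3.4(ii), $W$ is within $n^{C-A}$ of a polynomial of degree less than $\nu$. Thus $|W|\le\sqrt\nu\,\|W\|+1$ on the unit circle. On this circle $\operatorname{Re}z=|z|^2/2$, and $X$ is real. Writing $m=m(i,j)$, we obtain
$$1-\Lambda(m+1)|z|^2\le|Y^i_{T_j}|\le1+\bigl(m^2+\Lambda(m+1)\bigr)|z|^2\qquad(|\zeta|=1). \tag{13}$$
The number $m(i,j)$ therefore limits the progress that these windows can make at low frequencies. We show next that it also measures how strongly they amplify perturbations.

A *pulse* on $[T_i,T_j)$ is a real forcing $(f_r)$ supported in this interval, with $|f_r|\le e_r$, whose response satisfies $\|zx_t\|\le e_t$ for all $t\le n$. Its *value* is $v=\sum_r\ell_rf_r$. By (25),
$$|v|\le n^3. \tag{14}$$

**Lemma 3.6.** *Let $i<j\le i+L$ and $T_j\le N$.*

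*(i) If $e_t\ge\lambda>0$ on $[T_i,T_j)$, there is a pulse on this interval with value at least $\lambda\,m(i,j)/\Lambda$.*

*(ii) Given a pulse on this interval with value $v$, we have $e_t\ge|v|/\Lambda$ whenever $T_{j+1}\le t\le\min\{N,T_{i+L}\}$.*

*Proof.* (i) Choose $\alpha\in2^{\mathbb Z}$ with $\lambda/(4\Lambda_1)<\alpha\le\lambda/(2\Lambda_1)$. We claim that the test group $(i,j,\alpha)$ is not switched off.

Suppose it has not been switched off before time $t<T_j$. Its first channel then holds $\alpha\varphi^i_t$, so $\|z\alpha\varphi^i_t\|\le e_t$. Lemmas 3.4(ii) and 2.3 give $\|\alpha\varphi^i_t\|\le2\nu e_t$. The next forcing therefore has norm at most
$$\alpha+2\nu e_t/\Lambda_2\le e_t/\Lambda_1,$$
which proves the claim.

For this group, $\sum_t\ell_tf_t=\alpha(X,W/\Lambda_2)$. The norm of this vector is at least $\lambda\,m(i,j)/(8\Lambda_1\Lambda_2)\ge\lambda\,m(i,j)/\Lambda$. Projecting the channels of the group onto its direction gives the required pulse.

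(ii) By Lemma 3.4(i), the response satisfies $|x_t(1)-v|\le n^{1-A}e_t$. Lemmas 3.4(ii) and 2.3 then give $|v|\le2\nu^{3/2}e_t\le\Lambda e_t$. $\square$

Call window $j$ *complete* if $T_{j+1}\le N$, and *quiet* if in addition $m(j,j+1)\le2\Lambda^2$.

Among any $L_0$ consecutive complete windows, at least one is quiet. Indeed, suppose that $j,j+2,\dots,j+2k$ are complete and not quiet. Starting from (11) and alternating the two parts of Lemma 3.6, we find that $e_t\ge2^sn^{-2}$ on window $j+2s$ for $0\le s\le k$. The last of these windows carries a pulse of value at least $2^kn^{-2}$. By (14), $k\le5\log_2n$, which proves the assertion.

Let $q_1<\dots<q_P$ be the quiet windows, and put $\tau_k=T_{q_k+1}$. For $1\le k<P$, the $k$th *block* is $[T_{q_k},\tau_{k+1})$. Consecutive blocks overlap in one quiet window. Define
$$w_k=1+m(q_k,q_{k+1}+1),\qquad\Sigma_k(t)=1+\sum_{l\ge k+3,\ \tau_{l+1}\le t}w_l .$$
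We also use $\Sigma_k$ with $k=-2$, where the sum begins with the first block.

**Lemma 3.7.** *(i) If block $k$ carries a pulse of value $v$, then*
$$e_t\ge\Lambda^{-5}|v|\,\Sigma_k(t)^{-3/4}$$
*for $t=N$. The same holds for all $\tau_{k+2}\le t\le N$ when $k+2\le P$.*

*(ii) For all $t\le N$,*
$$e_t\ge\Lambda^{-5}\sqrt J\,\bigl(J^2+\Sigma_{-2}(t)\bigr)^{-3/4}.$$

*Proof.* In (i), let $x_t$ be the response to the pulse. In (ii), let $x_t=\pi^0_t$, $k=-2$ and $v=1$. In both cases, (11) gives $|G_r|\le n^Ce_r$ on the unit disc. Take
$$0<\omega\le\bigl(8\Lambda^5\Sigma_k(t)\bigr)^{-1/2}.$$
We claim that there is a polynomial $p$ of degree less than $3\nu$ such that
$$|p(1)-v|\le n^{C-A}e_t,\qquad|x_t(e^{i\theta})|\ge\tfrac12|p(e^{i\theta})|-n^{C-A}e_t\quad(|\theta|\le\omega). \tag{15}$$

*Case I: $P<k+3$ or $t<\tau_{k+3}$.* At most $L$ windows have passed since the solution started. By Lemma 3.4(ii), $x_t$ is within $n^{C-A}e_t$ of a polynomial $p$ of degree at most $\nu$. We have $x_t(1)=v$ in (ii), and also in (i) when $t=N$. In the remaining situation $t\ge\tau_{k+2}$, and Lemma 3.4(i) gives $|x_t(1)-v|\le n^{1-A}e_t$. This proves (15).

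*Case II: $t\ge\tau_{k+3}$.* Let $j$ be the largest index with $\tau_j\le t$, and put $\Phi=y_{\tau_{k+3}}$. Then $\Phi(1)=v$.

On the arc $|\theta|\le\omega$, inequality (13) shows that $\bigl||Y^{q_l}_{\tau_l}|-1\bigr|\le\Lambda^5|z|^2\le\frac18$ for every $l$. Lemma 3.5 and (13) therefore give
$$|y_{\tau_{l+1}}|\ge\bigl(1-2\Lambda^5w_l|z|^2\bigr)|y_{\tau_l}|-n^{C-A}\qquad(k+3\le l<j).$$
By the choice of $\omega$, the product of these factors is at least $\frac34$. Applying Lemma 3.5 once more, at the window $q_j$, we obtain
$$|x_t|\ge\tfrac12\,|\Phi\,\pi^{q_j}_t|-n^{C-A}e_t$$
on the arc.

Each of $\Phi$ and $\pi_t^{q_j}$ involves at most $L$ windows. By Lemma 3.4(ii) and (25), they are within $n^{C-A}$ and $n^{C-A}e_t$, respectively, of polynomials of degree at most $\nu$. They are bounded on the unit disc by $n^C$ and $n^Ce_t$, respectively. Since $\pi^{q_j}_t(1)=1$, the product of the two polynomials satisfies (15).

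Lemma 2.3 and (15) now yield
$$\|zx_t\|_\omega\ge c\,\nu^{-3}\omega^{3/2}|v|-n^{C-A}e_t$$
with an absolute constant $c>0$.

For (i), take the largest allowed $\omega$ and use $\|zx_t\|\le e_t$.

For (ii), take $\omega=(8\Lambda^5(J^2+\Sigma_{-2}(t)))^{-1/2}\le1/J$. The signal equals $\sigma\pi^0_t$, and $|\sigma|\ge\frac12\sqrt J$ on the arc. Thus $e_t\ge\frac12\sqrt J\,\|z\pi^0_t\|_\omega$.

In both cases the stated bound follows, because $\nu^3=o(\Lambda)$. $\square$

**Theorem 3.8.** *For every $0<\delta\le\frac14$ there exist a constant $c>0$, a unit vector $x_0\in\ell^2$, and a nonspreading mapping $S:\ell^2\to\ell^2$ with $F(S)=\{0\}$, such that every conjugate gradient trajectory (4) from $x_0$ satisfies*
$$\min_{0\le t\le n}\|x_t-Sx_t\|\ge\frac{c}{\sqrt n\,(\log n)^{141}},\qquad\forall n\ge2. \tag{16}$$
*Moreover, there is a linear isometry $U$ such that the firmly nonexpansive mapping $S_0=\frac13(2I+U)$ satisfies*
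$$\|Sx-S_0x\|\le\delta\|x-S_0x\|,\qquad\forall x\in\ell^2. \tag{17}$$

*Proof.* We first keep the horizon $n$ fixed and show that
$$e_N\ge\lambda:=\frac1{2J\Lambda^5}. \tag{18}$$
This is trivial if $e_N>1$, so the preceding lemmas may be used.

*Step 1: the last large pulse.* Let $k$ be the last block that carries a pulse of value at least $\sqrt J$. If there is none, put $k=-2$.

If $\sum_{l\ge k+3}w_l\le J^2$, then Lemma 3.7 with $t=N$ gives (18). Suppose instead that the sum exceeds $J^2$. Let $k^*$ be the first index with $\sum_{l=k+3}^{k^*}w_l>J^2$. We derive a contradiction.

Let $k+3\le l\le k^*$. At every time $t$ in block $l$, the sum $\Sigma_k(t)$ involves only blocks before $l$. Lemma 3.7 therefore gives $e_t\ge\lambda$ throughout block $l$. By Lemma 3.6(i), this block carries a pulse of value at least $\lambda(w_l-1)/\Lambda$. By the choice of $k$, that value is less than $\sqrt J$. Hence
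$$w_l\le3J^{3/2}\Lambda^6\quad(k+3\le l\le k^*),\qquad J^2<\sum_{l=k+3}^{k^*}w_l\le2J^2. \tag{19}$$

*Step 2: many blocks of comparable size.* There are at most $n$ blocks, so those with $w_l<J^2/(2n)$ contribute at most $J^2/2$ to the sum in (19). The remaining blocks fall into at most $2\log_2n$ dyadic classes.

Consequently, there is $m\ge J^2/(2n)\ge\frac12\Lambda^{30}$ such that the number $u$ of blocks in this range with $m\le w_l<2m$ satisfies
$$u\ge\frac{J^2}{8m\log_2n}\ge n^{1/5}. \tag{20}$$
The last inequality uses the first part of (19). Keep every third of these blocks, and denote their indices by $l_0<l_1<\dots<l_R$. Then $R\ge u/4$ and $l_{s+1}\ge l_s+3$.

*Step 3: repeated amplification.* By (11) and Lemma 3.6(i), block $l_0$ carries a pulse of value $v_0\ge n^{-2}$.

Suppose that block $l_s$ carries a pulse of value $v_s>0$. Put
$$Z_s=1+\sum_{l_s+3\le l<l_{s+1}}w_l .$$
By Lemma 3.7(i), we have $e_t\ge\Lambda^{-5}v_sZ_s^{-3/4}$ throughout block $l_{s+1}$. By Lemma 3.6(i), that block carries a pulse of value
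$$v_{s+1}\ge\frac{m}{2\Lambda^6Z_s^{3/4}}\,v_s .$$
By (19) and (20), the arithmetic mean of the numbers $Z_s$ is at most $3J^2/R\le96\,m\log_2n\le m\Lambda$. Their geometric mean obeys the same bound. Therefore
$$v_R\ge n^{-2}\left(\frac{m^{1/4}}{2\Lambda^7}\right)^{R}\ge n^{-2}\,2^R .$$
Since $R\ge\frac14n^{1/5}$, this contradicts (14). Thus (18) holds.

*Step 4: all trajectories and all horizons.* By (18) and Lemmas 2.1, 2.2 and 3.2, every trajectory (4) of the mapping built for horizon $n$ satisfies
$$\min_{t\le n}\|x_t-Sx_t\|\ge\lambda/4\ge c\,n^{-1/2}(\log n)^{-140}\|x_0\| .$$
Inequality (17) holds with $U$ equal to multiplication by $\zeta$.

Take the direct sum of these mappings for the horizons $2^k$, over all sufficiently large $k$. Rescale the summands so that their starting points have norms proportional to $1/k$ and the combined starting point is a unit vector. Conditions (1) and (17), and uniqueness of the fixed point, are preserved by rescaling and by direct sums. The resulting space is separable.

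A trajectory (4) of the sum projects to a trajectory (4) of each summand. Given $n$, use the first summand with $2^k\ge n$. This gives (16). $\square$

We have made no attempt to reduce the exponent $141$. The theorem has the following consequences.

1. Together with (2), it determines the complexity of the whole family (4).

**Corollary 3.9.** *Consider nonspreading mappings of $\ell^2$ that have a fixed point within distance $1$ of $x_0$. Under the best possible selection of parameters in (4), the worst-case number of steps needed to reach a residual at most $\varepsilon$ is $\varepsilon^{-2}$, up to a power of $\log(1/\varepsilon)$. The choice $\beta_t=0$, $\gamma_t=\frac12$ in (3) attains this order.*

2. It applies to split equilibrium problems whose resolvents are computed inexactly.

In Algorithm 3.1 of [7], take all spaces and sets equal to $\ell^2$. Let the linear operator and the nonspreading mapping be the identity, let the first equilibrium problem be trivial, and remove the viscosity term. What remains is a scheme of the form (4) for the resolvent of the second problem.

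**Corollary 3.10.** *For every $\delta>0$, there are a monotone bifunction $\Theta(u,v)=\langle Bu,v-u\rangle$, with $B$ bounded and linear on $\ell^2$, a starting point, and an evaluation of the resolvent of $\Theta$ with relative error at most $\delta$ in the sense of (17), with the following property. For all real stepsizes and memory parameters, the exact residuals of the scheme just described obey a lower bound of the form (16).*

*Proof.* We may assume $\delta\le\frac14$. The mapping $S_0$ of Theorem 3.8 is boundedly invertible and firmly nonexpansive. It is therefore the resolvent, with parameter $1$, of the bounded monotone operator $B=S_0^{-1}-I$. Evaluate it by $S$, and use $\|x-S_0x\|\ge\|x-Sx\|/(1+\delta)$. $\square$

**Remark 3.11.** For a fixed horizon and a deterministic rule that evaluates $S$ only at its iterates, the counterexample can be made infinitely differentiable. Use the construction with $\delta/2$. Keep the values of $f$ at the finitely many visited points, and cut them off smoothly in small disjoint balls. Lemma 2.1 still applies, and the trajectory is unchanged.

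## 4 Examples

This section shows which hypotheses of Theorem 3.8 are needed. Throughout, $x^\dagger\in F(S)$ and $R=\|x_0-x^\dagger\|$.

**Example 4.1 (an anchor does accelerate).** Let $S$ be nonspreading, let $n\ge2$, and put $\mu=(\log n)/n<\frac38$. With $g_t=x_t-Sx_t$, consider
$$x_{t+1}=x_t-\tfrac14g_t+\mu(x_0-x_t).$$
This is a Halpern-type regularization, as used for inexact proximal methods in [21]. We show that $\min_{t<n}\|g_t\|=O(\mu R)$.

Each $x_{t+1}$ is a convex combination of $x_0$, $x_t$ and $Sx_t$, so $\|x_t-x^\dagger\|\le R$. Take weights $a_t$ proportional to $(1-\mu)^{-2t}$, for $0\le t<n$, with sum $1$. Then $a_{n-1}=O(\mu)$ and $a_0=O(\mu^2)$.

Let $\bar x$ and $\bar g$ be the weighted means, and put $E=\sum a_t\|g_t\|^2$. Summation by parts in the recursion gives $\|\bar g\|=O(\mu R)$. Averaging (1) over all pairs of iterates gives
$$\sum a_t\langle x_t-\bar x,g_t\rangle\ge\tfrac12E-\|\bar g\|^2 .$$
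Now square the identity
$$x_{t+1}-\bar x=(1-\mu)(x_t-\bar x)-\bigl(\tfrac14g_t+\mu(\bar x-x_0)\bigr)$$
and sum with the weights $a_t$. The squared distances telescope, and we obtain
$$\tfrac12(1-\mu)\bigl(\tfrac12E-\|\bar g\|^2\bigr)\le\tfrac18E+8\mu^2R^2+4a_0R^2 .$$
Since $\frac14(1-\mu)\ge\frac5{32}$, it follows that $E=O(\mu^2R^2)$.

So the obstruction in Theorem 3.8 lies in the scheme (4), and not in the class of mappings. In particular, the theorem does not extend to algorithms with an anchor or viscosity term.

**Example 4.2 (the case $\delta=0$).** Let $S$ be affine and nonexpansive, with linear part $U$. For (3) with nonzero stepsizes, we have $x_t-x^\dagger=P_t(U)(x_0-x^\dagger)$, where $P_0=1$, $P_1=1-\gamma_0z$ and
$$P_{t+1}=(1+\theta_t-\gamma_tz)P_t-\theta_tP_{t-1},\qquad\theta_t=\gamma_t\beta_t/\gamma_{t-1}. \tag{26}$$

Conversely, take polynomials $P_n,P_{n-1}$ of degrees $n,n-1$ with value $1$ at $\zeta=1$. Euclid's algorithm recovers a recursion (26), provided that finitely many rational functions of their coefficients are nonzero. None of these functions vanishes identically, as one sees by generating a pair from nonzero $\gamma_t,\theta_t$. The attainable $P_n$ are therefore dense among the polynomials of degree at most $n$ with value $1$ at $\zeta=1$.

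Choose $P_n$ close to $(1+\zeta+\dots+\zeta^n)/(n+1)$. This gives parameters, depending only on $n$, for which
$$\|x_n-Sx_n\|\le\frac{3R}{n+1}$$
for every affine nonexpansive $S$ with a fixed point. Hence no affine nonexpansive example can prove Theorem 3.8, and an arbitrarily small relative error changes the optimal exponent from $1$ to $\frac12$.

**Example 4.3 (nonnegative memory).** If $\gamma_t>0$ and $\beta_t\ge0$, a plane rotation already rules out acceleration. In this case (26) is the recursion for the characteristic polynomials of a real symmetric tridiagonal matrix, up to normalization. Thus $P_t=\prod_{i\le t}(1-s_iz)$ with real $s_i$.

For $|\zeta|=1$, we have $|1-sz|^2=1-s(1-s)|z|^2\ge1-|z|^2/4$. Let $S$ be multiplication by $\zeta$ in $\mathbb C$, with $|z|^2=4/(n+1)$. Then
$$\min_{t\le n}\|x_t-Sx_t\|\ge\frac{2R}{\sqrt{e(n+1)}} .$$

One case is not settled here: exactly evaluated nonlinear nonexpansive mappings, with parameters of arbitrary sign. Our construction uses the freedom that (1) allows between nearby points, and it does not produce a nonexpansive mapping.

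## References

[1] Kohsaka F., Takahashi W., Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces, Arch. Math., 2008, 91, 166–177

[2] Iemoto S., Takahashi W., Approximating common fixed points of nonexpansive mappings and nonspreading mappings in a Hilbert space, Nonlinear Anal., 2009, 71, e2082–e2089

[3] Mann W. R., Mean value methods in iteration, Proc. Amer. Math. Soc., 1953, 4, 506–510

[4] Sakurai K., Iiduka H., Acceleration of the Halpern algorithm to search for a fixed point of a nonexpansive mapping, Fixed Point Theory Appl., 2014, 2014:202

[5] Dong Q. L., Yuan H. B., Accelerated Mann and CQ algorithms for finding a fixed point of a nonexpansive mapping, Fixed Point Theory Appl., 2015, 2015:125

[6] Iiduka H., Line search fixed point algorithms based on nonlinear conjugate gradient directions: application to constrained smooth convex optimization, Fixed Point Theory Appl., 2016, 2016:77

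[7] Jolaoso L. O., Oyewole K. O., Okeke C. C., Mewomo O. T., A unified algorithm for solving split generalized mixed equilibrium problem, and for finding fixed point of nonspreading mapping in Hilbert spaces, Demonstr. Math., 2018, 51, 211–232

[8] Polyak B. T., Some methods of speeding up the convergence of iteration methods, U.S.S.R. Comput. Math. Math. Phys., 1964, 4(5), 1–17

[9] Halpern B., Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 1967, 73, 957–961

[10] Lieder F., On the convergence rate of the Halpern-iteration, Optim. Lett., 2021, 15, 405–418

[11] Park J., Ryu E. K., Exact optimal accelerated complexity for fixed-point iterations, Proc. 39th International Conference on Machine Learning, 2022

[12] Golowich N., Pattathil S., Daskalakis C., Tight last-iterate convergence rates for no-regret learning in multi-player games, Adv. Neural Inf. Process. Syst., 2020, 33

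[13] Nemirovsky A. S., Yudin D. B., Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983

[14] Goujaud B., Taylor A., Dieuleveut A., Provable non-accelerations of the heavy-ball method, arXiv:2307.11291

[15] Ma J., Zhang J., A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656

[16] Altschuler J. M., Parrilo P. A., Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization, Math. Program., 2025

[17] Shugart H., Altschuler J. M., Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423

[18] Lessard L., Recht B., Packard A., Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 2016, 26, 57–95

[19] Goldstein M., Schlag W., Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions, Ann. of Math., 2001, 154, 155–203

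[20] Borwein P., Erdélyi T., Polynomials and Polynomial Inequalities, Springer, New York, 1995

[21] Marques Alves M., Monteiro R. D. C., Svaiter B. F., Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, SIAM J. Optim., 2016, 26, 2730–2743
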